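# A Polynomial Price of Decentralized Forwarding for Real-Time Estimation in Dynamic Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of decentralized execution when $M$ nodes track Gaussian random walks over a dynamic multi-hop collision network. We construct random networks on which this cost is polynomial for every policy that forwards cached samples one per packet, whatever its architecture, memory or training. The topology has a known law and does not react to the policy.

(i) When every node is a source and all snapshots are relabelings of one connected graph, which has a node of degree $M-1$, decentralized forwarding can be forced to have average age $\Omega((M/\log M)^{7/6})$, while causal centralized forwarding attains $O(M)$.

(ii) When the snapshots are matchings, connected only over time, the two values can be $\Theta(M^{3/2}/\log^2M)$ and $O(M)$.

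(iii) With $K\le\sqrt M/\log^3M$ sources and connected snapshots of degree at most three, their ratio can be $\Omega(K/\log K)$.

The age bounds cover signal-aware policies. For policies that do not depend on the signal values, the same bounds hold for the estimation error. On all three networks, decentralized linear coding with coefficient headers matches the centralized guarantee.

**Index Terms.** Real-time estimation, age of information, decentralized execution, dynamic networks, transferability, network coding.

## I. Introduction

Robot teams and mobile sensors need current estimates of one another's states, although their links keep changing. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1] model this task by letting each node decide when to transmit, to whom, and which cached sample to send. They train one graph-based policy, execute it locally at every node, and reuse it on structurally similar networks. They identify near-optimal decentralized operation of dynamic multi-hop networks as an open problem [1], [2].

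This approach raises three questions:

1. *Execution.* With enough centralized training, can local decisions approach the performance of a centralized scheduler?
2. *Transfer.* Does similarity of the snapshots ensure that one policy is near-optimal on all graph sequences built from them?
3. *Packet content.* Is it enough to forward cached samples?

We show that in general all three answers are negative, by polynomial factors.

The age of information (AoI) [3] determines the estimation error of signal-independent policies [4], [5]. The multi-hop age policies of [6] assume a fixed graph and a central controller. Transfer theorems for graph neural networks compare one architecture across graphs [1], [7], [8]. These works do not bound what all decentralized policies can achieve.

The closest lower bounds concern token dissemination in dynamic networks [9]. Forwarding $K$ tokens takes $\Omega(MK/\log M)$ rounds against an adversary that chooses the links *after seeing the transmitted tokens* [10], [11], whereas coding with sufficiently large packets takes $O(M+K)$ rounds [12]. Less is known when the topology does not react to the policy. Augustine et al. [13] prove a $\tilde\Omega(M^{3/2})$ bound for one particular algorithm. They also prove a $\tilde\Omega(M^{4/3})$ bound for a symmetric class of algorithms, using an adversary that may insert tokens into caches. To our knowledge, no polynomial separation covering all decentralized forwarding policies was known for a topology that is independent of the policy.

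Our contributions are as follows.

1. **A separation in the model of [1].** We construct a network with connected, isomorphic snapshots, containing one node adjacent to all others. On it, decentralized forwarding loses a factor $\tilde\Omega(M^{1/6})$ in age (Theorem 1).
2. **A square-root separation for pairwise contacts.** If snapshots may be disconnected matchings, the loss can be $\Theta(\sqrt M/\log^2M)$ (Theorem 2).
3. **A nearly maximal separation for few sources.** With $K\le\sqrt M/\log^3M$ sources and connected snapshots of degree at most three, the loss can be $\Omega(K/\log K)$ (Theorem 3). This also holds for collision-free links, where it is optimal up to the logarithm.

The mechanism is that a relay cannot tell a rare sample from one that many other relays already carry. We give every rare sample a large set of common competitors whose delivery histories look exactly like its own. Diluting useful tokens with common ones is the blocker idea of [13], and arguing from indistinguishable local views is standard in distributed computing [14]. What is new is a network of nearly linear size that defeats arbitrary policies in this way, using only legitimate transmissions, while remaining lossless for a centralized scheduler.

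## II. System Model

The nodes are $\mathcal V=\{1,\dots,M\}$, and a set $\mathcal S$ of $K$ nodes are sources. Unless stated otherwise, $\mathcal S=\mathcal V$, as in [1]. Source $j$ observes a random walk $\zeta^{(j)}_t$ that starts at $0$ and has independent $\mathcal N(0,\sigma^2)$ increments. The walks are independent.

In slot $t$ the links form an undirected graph $\mathcal G_t$, called a *snapshot*. A *network* is a random sequence of snapshots, independent of the walks and of the policy's random choices.

Each node sees the identities of its current neighbors and may send one packet to one of them. A transmission from $u$ to $v$ fails if another node transmits to $v$, or if $v$ transmits to $u$. Otherwise it is delivered in one slot. The sender learns the outcome.

### A. Optimization Objectives and Policies

For each source $j$, node $i$ caches the newest sample it has received and uses it as its estimate $\hat\zeta^{(i)}_{j,t}$. Let $h^{(i)}_{j,t}$ be the age of that sample. Define

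$$
J_t^\pi=\frac1{MK}\sum_{i\in\mathcal V}\sum_{j\in\mathcal S}\mathbb E\,h^{(i)}_{j,t},\qquad
L_t^\pi=\frac1{MK}\sum_{i\in\mathcal V}\sum_{j\in\mathcal S}\mathbb E\big(\zeta^{(j)}_t-\hat\zeta^{(i)}_{j,t}\big)^2 .
$$

The expectations include the randomness of the network. Let $J^\pi$ and $L^\pi$ be the upper limits of the corresponding time averages.

**Definition 1.** We distinguish the following policies.

- Under a *forwarding* policy, a packet carries one cached sample and a header of arbitrary length. Only the sample can update a cache.
- Under a *decentralized* policy, each node acts on its own past observations, the clock, and private or shared randomness. Nodes may know the law of the network and may follow different rules.
- A *centralized* policy may also use all past snapshots.
- A policy is *oblivious* if its decisions and headers do not depend on the walks.
- A *linear* policy is an oblivious policy whose packets each carry one real linear combination of values held by the sender, with coefficients in the header. Nodes store received combinations. Ages and estimates refer to the newest decoded sample.

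Every decentralized policy of [1], with any amount of recurrence, is a decentralized forwarding policy. Allowing headers strengthens our lower bounds and makes the comparison with linear policies fair.

### B. Estimation Error and AoI

**Lemma 1** ([1, Lemma 1]). For an oblivious policy, $L_t^\pi=\sigma^2J_t^\pi$.

*Proof.* The error is a sum of $h^{(i)}_{j,t}$ increments, and this age is independent of the increments. ∎

## III. Preliminaries

### A. Passes Along a Line

Number the sources $1,\dots,K$, and consider $m$ nodes on a line. In a *pass*, the $r$th node sends its cached sample of source $j$ to the next node in round $r+j$. After $m+K$ rounds, each node's samples are at least as recent as those initially held by any earlier node. A forward pass followed by a backward pass therefore shares the contents of all caches on the line.

### B. Random Linear Coding

A *timetable* is a collision-free rule specifying who transmits to whom, which each node can evaluate from the clock and its current neighbors. The next fact is standard [15], [16].

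**Lemma 2.** Fix a timetable and one sample from each source. Suppose that, for every realization of the network, some choice of forwarded packets delivers these samples to all nodes by a given deadline. Then a decentralized linear policy does so almost surely.

*Proof.* At each opportunity, send a combination of all values held for this batch, with independent Gaussian coefficients. Fix the realization and a receiver. The linear map from the samples to the receiver's values has entries that are polynomials in these coefficients. Setting the coefficients to $0$ or $1$ reproduces the forwarding solution, so some $K\times K$ minor is a nonzero polynomial. It is almost surely nonzero. ∎

## IV. Proposed Network Construction

### A. The Decoy Module

Fix $d\ge2$ and put $n=2^{d+1}$. The module is a layered graph with $n$ *inputs*, divided into halves $A_0,A_1$. We orient its edges only to describe their order in time. The resulting links are undirected.

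We first build a skeleton whose vertices, other than the inputs, are called *stations*.

1. Each input $j$ has two children at level $0$: a *lane station* $(j,0)$ and a *seed station*.
2. For $a\in\{0,1\}$ and $1\le i\le d$, the *decoy tree* $D_{a,i}$ is a complete binary tree directed toward its root, which is at level $i-1$. Its leaves are the seed stations of $2^{i-1}$ inputs in $A_{1-a}$. The trees are disjoint, which is possible because $\sum_i2^{i-1}<2^d$.
3. For $j\in A_a$ and $1\le i\le d$, the lane station $(j,i)$ is at level $i$. Its two parents are $(j,i-1)$ and the root of $D_{a,i}$.

Thus *lane* $j$ runs from input $j$ to $(j,d)$, and distinct lanes are disjoint. A decoy root has $2^d$ children. Every other station has at most one.

Next we hide this difference by subdividing the edges that leave stations.

- Replace the outgoing edges of a decoy root by a complete binary tree of depth $d$. Join each leaf to one of the original children.
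- If a station has one child, insert $d$ vertices on the edge to it. Give the station and each of the first $d-1$ inserted vertices an additional child, which is a dead end.

In both cases, the route to a child station passes through $d$ two-way splits and then one further edge. The module has $d^2+d+2\le2d^2$ layers, each with at most $8n$ vertices, and hence at most $16nd^2$ vertices. Its last layer consists of the $n$ stations $(j,d)$.

### B. Traversals

Each layer is assigned a fixed, publicly known set of nodes. Each node in the last layer is paired with its own fixed outside node, its *exit*.

A *traversal* uses a fresh random *wiring*, consisting of independent choices of:

- a uniform bijection between the vertices of each layer and the nodes assigned to it;
- a uniform order of the two children at every split;
- a uniform order of the two parents at every merge.

The edges are activated layer by layer. Each active edge is a *contact* lasting $c$ slots. Between consecutive layers, all first edges are active for $c$ slots, and then all second edges. Finally, the last layer meets the exits for $c$ slots. The contacts in any slot form a matching. Adding idle slots if needed, a traversal lasts
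$$\tau=4cd^2 .$$

### C. Three Networks

Write $\lambda=\log_2M$. Partition the nodes into groups $V_1,\dots,V_G$ of size $g$ or $g+1$, where $g=\lfloor M/G\rfloor$.

**The contact network.** Given $G$ and $n$, set

$$
R=\Big\lfloor\frac{g}{32n\lambda^2}\Big\rfloor,\qquad c=G\Big\lceil\frac{g+1}{Rn}\Big\rceil . \tag{1}
$$

Our choices will ensure $R\ge1$. Each group hosts $R$ disjoint modules, occupying at most half of its nodes. Its other nodes are *spare*, and node 1 is a spare node of $V_1$. The exits of group $s$ are the inputs of group $s+1$, with indices modulo $G$.

Time is divided into periods of $P=64M+G\tau$ slots, each with two phases.

1. In the *internal phase*, each group is arranged on a fixed line, with node 1 at an end of its line. There are $4M$ rounds of 16 slots. In each round the line edges are activated according to their positions modulo 16. This allows a forward and a backward pass.
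2. In the *lap*, traversals $1,\dots,G$ take place in order. Traversal $s$ runs all modules of $V_s$ in parallel. All wirings are independent.

Every snapshot is a matching.

**The hub network.** Start with the contact network and join node 1, the *hub*, permanently to every other node. Then pad the matching on the other nodes to exactly $\lfloor M/10\rfloor$ edges by a fixed rule. Padding edges join unmatched nodes of the same group, and during a lap they join only spare nodes.

For large $M$ and our parameters this is possible: an internal slot has at most $M/16+G$ edges, a lap slot has at most $g$, and there are at least $(1/4-o(1))M$ disjoint spare pairs. All snapshots are now connected and isomorphic.

**The path network.** Given $K$, let $n=2^{d+1}$ be the least power of two that is at least $K$. Set $c=1$ and $G=\lfloor M/(400nd^4)\rfloor$. A permanent path runs through all nodes, and the groups are consecutive intervals on it.

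Each group hosts one module. Its nodes are at path distance at least $6\tau$ from one another and from the ends of the group. The exits of group $s$ are the inputs of group $s+1$. A period consists of traversals $1,\dots,G-1$ and lasts $P=(G-1)\tau$ slots. The sources are $K$ inputs of the first module. Every snapshot is connected and has degree at most three.

## V. Fundamental Analysis

### A. Loss in One Module

A scheduler that knows the past snapshots can carry $c$ packets along each lane. Splitting nodes send their bundle to both children. At a merge on a lane, one incoming route comes from a station that fed only this merge, and the other from a station that fed $2^d$ merges. The past snapshots reveal which is which, and the scheduler keeps the first bundle. Thus $nc$ packets cross the module.

Without this information, only $O(c\log n)$ distinct sources get through. Fix a time $t_0$ and call a sample *fresh* if it was taken at or after $t_0$.

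**Lemma 3** (Loss in a module). Suppose that during a traversal the module nodes and exits are deterministic machines, whose initial states are independent of the wiring and which interact only through contacts. Each contact carries at most $c$ samples in each direction, with arbitrary headers.

Let $\Sigma$ be a set of sources, also independent of the wiring. Suppose that machines other than the inputs start without fresh samples from $\Sigma$ and can acquire them only through contacts. Then the expected number of sources in $\Sigma$ from which a fresh sample reaches an exit is at most $5dc$.

*Proof.* See Appendix A. ∎

### B. All-to-All Estimation

Below, $\gamma,C,M_0,K_0$ are positive absolute constants.

**Theorem 1** (Connected, isomorphic snapshots). For every $M\ge M_0$, there is a network whose snapshots are all isomorphic to one connected graph of maximum degree $M-1$, such that, with every node a source:

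1. every decentralized forwarding policy has $J^\pi\ge\gamma\,(M/\log M)^{7/6}$;
2. an oblivious centralized forwarding policy and a decentralized linear policy each keep every age at most $CM$.

**Theorem 2** (Pairwise contacts). For every $M\ge M_0$, there is a network whose snapshots are matchings such that, with every node a source, the infimum of $J^\pi$ over decentralized forwarding policies is
$$\Theta\big(M^{3/2}/\log^2M\big).$$
An oblivious centralized forwarding policy and a decentralized linear policy each keep every age at most $CM$.

*Proof of Theorems 1 and 2.* See Appendix B. ∎

By Lemma 1, multiplying these bounds by $\sigma^2$ gives the corresponding bounds on $L^\pi$ for oblivious policies. The centralized bound is order-optimal for forwarding, because each node receives at most one sample per slot.

The theorems have three consequences.

- **Training cannot replace centralized execution.** The lower bounds already allow full knowledge of the network's law.
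- **Isomorphic snapshots do not ensure transfer.** Relabelings of a fixed graph count as structurally similar in [1]. For each realization, storing the scheduler's merge decisions at the nodes gives a decentralized forwarding policy with age $O(M)$. No single such policy achieves this on all realizations. This is consistent with the theorems of [1], which compare outputs across graphs and do not assert near-optimality.
- **The loss lies in choosing what to transmit.** Both efficient policies follow a timetable that every node can evaluate locally.

### C. Bounded Degree and Few Sources

**Theorem 3** (Connected snapshots of degree at most three). Suppose $K_0\le K\le\sqrt M/(\log_2M)^3$. There are a network with connected snapshots of degree at most three, a set of $K$ sources, and a number $D>0$ such that:

1. every decentralized forwarding policy has $J^\pi\ge\gamma DK/\log K$;
2. an oblivious centralized forwarding policy and a decentralized linear policy each keep every age at most $D$.

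The same holds if every edge carries one packet per direction per slot without collisions.

*Proof.* See Appendix C. ∎

For collision-free links, the factor $K/\log K$ is optimal up to the logarithm. If any policy keeps every age at most $D$, then flooding one source reaches all nodes in any $D$ consecutive slots. Flooding the sources in turn, for $D$ slots each, is decentralized and keeps every age at most $(K+1)D$.

## VI. Conclusion and Future Research

On the networks constructed here, every decentralized forwarding policy is polynomially staler than a causal centralized one. Relays cannot determine which samples other relays also carry. Linear coding removes the loss because a relay no longer has to choose among samples, although it requires coefficient headers.

Several questions remain. Our networks are designed to be hard, and we make no claim about typical mobility. We do not determine the largest possible all-to-all gap, or the estimation error of signal-aware policies. We also do not settle the question in [13] about worst-case all-to-all dissemination on connected networks with unit capacity per edge, since Theorem 1 relies on the hub's limit of one transmission and one reception per slot.

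## Appendix A: Proof of Lemma 3

Condition on the initial states and on $\Sigma$. Fix a lane $j\in A_a$.

**Step 1: The view of a lane.** The *view* of $j$ consists of $(j,d)$, its exit, its ancestors, and the other child of each splitting ancestor.

The ancestors come from lane $j$ and the disjoint trees $D_{a,1},\dots,D_{a,d}$. The inputs feeding those trees are distinct and lie outside $A_a$. Hence the view is a tree containing
$$1+\sum_{i=1}^d2^{i-1}=2^d$$
inputs. Every route from one of these inputs to $(j,d)$ has the same sequence of splits and merges.

If a contact belongs to the view, so does every earlier contact of either endpoint in this traversal. Indeed, the child in a split has no earlier contact, both children of a splitting ancestor are included, and both parents of a merging ancestor are included. The machines therefore cannot be influenced by any other contact before completing their contacts in the view.

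**Step 2: Symmetry.** Walk backward from $(j,d)$ and record, at each merge, whether the first or second parent is taken. The resulting string, together with the layer, gives every ancestor an *address*. Name the other child of a splitting ancestor by that ancestor's address. The inputs of the view receive all the strings in $\{0,1\}^d$.

Let $W$ record the physical node at every such name and, for each splitting ancestor, whether its child toward $(j,d)$ is served first. By Step 1, $W$ determines all packets exchanged in the view.

Condition on all merge orders. The names then refer to distinct, fixed vertices. The nodes recorded in $W$ are independent uniform injections into their layers, and the recorded split orders are independent fair bits. This law does not depend on the merge orders, so $W$ is independent of them.

The address of input $j$ is determined by the $d$ independent merge orders on its lane. It is therefore uniform on $\{0,1\}^d$, even after conditioning on $W$.

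**Step 3: Counting.** Take a source in $\Sigma$ from which a fresh sample reaches the exit of lane $j$. Starting at that exit, move repeatedly to the machine from which the current machine first obtained a fresh sample of that source. Stop at an input.

The reception times decrease strictly, so this trace is a simple path in the view. By hypothesis it reaches an input, whose address is a function of $W$. There are at most $c$ such sources. By Step 2, the expected number whose trace ends at input $j$ is at most $c2^{-d}$. Summing over the $n$ lanes gives $2c$.

Every other trace uses an outgoing contact of a decoy root. The module has $2d$ decoy roots, each with two outgoing contacts. Together these contacts carry samples of at most $4dc$ sources away from the roots. The expected total is at most $2c+4dc\le5dc$. ∎

## Appendix B: Proof of Theorems 1 and 2

We use the hub network for Theorem 1 and the contact network for Theorem 2. Set $\eta=1$ in the first case and $\eta=0$ in the second. Our choices will satisfy $R\ge1$ and $G\le\sqrt M/\lambda^2$. Then (1) gives

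$$
c=O(G\lambda^2),\qquad M\le Rnc=O(M),\qquad \tau=O(G\lambda^4),\qquad P=\Theta(M). \tag{2}
$$

**Step 1: Centralized and linear policies.** Use two passes in each internal phase, and let the upstream endpoint transmit in each contact. Leave all other edges unused. This is a timetable. In the hub network, the line edge at node 1 is one of the permanent edges.

Take a batch of samples every three periods. The first internal phase shares each group's samples within that group.

During the first lap, each input adds at most $\lceil(g+1)/(Rn)\rceil$ samples of its own group to the bundle it has received, so that every sample is added once. The bundles start empty and never exceed $c$ packets. The centralized rule of Section V-A carries them without loss.

The second lap carries the completed bundles to every group. The third internal phase shares them within the groups. Every age is therefore at most $6P$. Lemma 2 gives the same bound for a decentralized linear policy.

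**Step 2: One traversal under decentralized forwarding.** Fix a decentralized forwarding policy, and let $t_0$ be the start of a period. Condition on the walks, on all the policy's randomness, and on the history before a given traversal. Its wiring retains its original law.

For each module, let $\Sigma$ consist of the sources from which neither a non-input node nor an exit initially holds a fresh sample. A source *leaks* if, for some module, it belongs to $\Sigma$ and a fresh sample of it is delivered in an exit contact. In the contact network, Lemma 3 bounds the expected number of leaks by $5Rdc$.

In the hub network, call a module *touched* if, during the traversal, the hub addresses one of its nodes or exits, or successfully receives from one. At most $2\tau$ modules are touched.

For comparison, run each module as though the hub never addressed it and every transmission to the hub failed. Lemma 3 applies to this isolated run. By induction on the slots, an untouched module behaves exactly as in its isolated run. A touched module delivers at most $nc$ samples in its exit contacts. In both networks, therefore,

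$$
\mathbb E[\text{number of leaks}]\le5Rdc+2\eta\tau nc. \tag{3}
$$

**Step 3: Several periods.** Let $T\ge2$ be an integer with $2T+2\le G$, and fix a group $s$. For $0\le p\le T$, let $I_p$ be the union of the groups within cyclic distance $T-p$ of $s$. Exclude the hub if $\eta=1$.

Let $F_p^s$ be the set of sources from which some node of $I_p$ holds a fresh sample at time $t_0+pP$. Then $|F_0^s|\le(2T+1)(g+1)$. Let $H^s$ be the set of sources whose samples the hub delivers into $I_0$ during these $T$ periods, with $H^s=\varnothing$ if $\eta=0$.

Put $r=T-p\ge1$, and consider a source in $F^s_{p+1}\setminus(F^s_p\cup H^s)$. Its first fresh sample to enter $I_{p+1}$ must arrive during the lap, from group $s-r$ or group $s+r$.

It cannot arrive from group $s+r$. Before entering $I_{p+1}$, it could reach that group only backward through an exit contact of traversal $s+r$. The last-layer node receiving it has no further contact in this period, and deliveries through the hub are excluded.

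It therefore crosses an exit contact of traversal $s-r$. Before that traversal, it could have entered group $s-r$ only at the inputs, during traversal $s-r-1$. Hence the source leaks in traversal $s-r$.

It follows that $F_T^s$ is covered by $F_0^s$, $H^s$, and the leaks of $T$ specified traversals. The hub sends at most $TP$ packets, and each destination belongs to $I_0$ for $2T+1$ choices of $s$. Averaging over $s$ and using (3),

$$
\frac1G\sum_s\mathbb E|F_T^s|\le(2T+1)(g+1)+5TRdc+\eta\Big(2T\tau nc+\frac{(2T+1)TP}{G}\Big).
$$

By (2), the right side is at most

$$
C'M\Big[\frac TG+\frac{T\lambda}{n}+\eta\Big(\frac{TnG^2\lambda^6}{M}+\frac{T^2}{G}\Big)\Big] \tag{4}
$$

for an absolute constant $C'$.

Suppose (4) is at most $M/4$. Group sizes differ by at most one, so in expectation at least half of the receiver–source pairs lack a fresh sample at time $t_0+TP$. Cached timestamps never decrease. These pairs therefore have age at least $(T-1)P$ throughout the last of the $T$ periods. Since $t_0$ was arbitrary,

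$$
J_t^\pi\ge\tfrac12(T-1)P\qquad\text{for all }t\ge TP. \tag{5}
$$

**Step 4: Parameters.** Let $\varepsilon>0$ be a small absolute constant.

For Theorem 1, take
$$G=\lfloor(M/\lambda^7)^{1/3}\rfloor,\qquad T=\lfloor\varepsilon\sqrt G\rfloor,$$
and let $n$ be the power of two in $[\lambda\sqrt G,\,2\lambda\sqrt G)$. Every term in the bracket of (4) is $O(\varepsilon)$. Then (5) gives $J^\pi=\Omega((M/\lambda)^{7/6})$.

For Theorem 2, take
$$G=\lfloor\sqrt M/\lambda^2\rfloor,\qquad T=\lfloor\varepsilon G\rfloor,$$
and let $n$ be the largest power of two not exceeding $g/(32\lambda^2)$. Then $R=1$ and $n=\Theta(\sqrt M)$. The bracket in (4) is again $O(\varepsilon)$, and (5) gives $J^\pi=\Omega(M^{3/2}/\lambda^2)$.

In both cases, the earlier conditions on the parameters hold for large $M$.

**Step 5: The decentralized upper bound in Theorem 2.** Since $Rnc\ge M$, we can assign all sources to the last-layer nodes of each group, at most $c$ per node. In its exit contact, each such node sends its cached samples of its assigned sources. Together with the internal passes, this advances every source by at least one group per period. All ages are $O(GP)=O(M^{3/2}/\lambda^2)$. ∎

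## Appendix C: Proof of Theorem 3

Use the path network. Since $n<2K$, $d\le\lambda$ and $K\le\sqrt M/\lambda^3$, for large $K_0$ we have

$$
G\ge K,\qquad g=\Theta(nd^4),\qquad \frac gP=O\Big(\frac{n^2d^6}{M}\Big)=O(1).
$$

**Step 1: Centralized and linear policies.** In one period, the centralized rule carries the $K$ samples to the inputs of every group. Then two passes along the path share them within each group, in $O(g+K)=O(P)$ slots. The contacts are left unused during these passes, so there are no collisions. Repeating this schedule keeps every age at most some $D=O(P)$. Lemma 2 gives the linear policy.

**Step 2: One period under decentralized forwarding.** Fix $t_0$ at the start of a period, and put $q=\lceil P/g\rceil+1$. Suppose that, at the start of some period, all fresh samples from a set $\Sigma$ of sources lie in the first $f$ groups, where $f+2q<G$. Let $u=f+q$.

We first show that, until traversal $u$ ends, these samples can enter $V_u$ only through the exit contacts of traversal $u-1$.

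- Reaching $V_u$ from the first $f$ groups by path edges alone takes more than $(q-1)g\ge P$ slots.
- A sample whose last contact was in traversal $u-i$, with $i\ge1$, has at most $(i+1)\tau$ slots left. Unless it landed at an input of $V_u$, its distance from $V_u$ is at least $6\tau+\max(i-2,0)g$, which is larger.

Thus, when traversal $u$ starts, every such sample in $V_u$ is within path distance $\tau$ of an input. None can reach another module node or leave $V_u$ by path edges during the traversal.

Influence travels at most two path edges per slot, the second through collision feedback. The behavior of a module node or exit during the traversal is therefore determined by its own contacts and by the initial states within path distance $2\tau$. These neighborhoods are disjoint. Condition as in Step 2 of Appendix B, and absorb each neighborhood into the corresponding machine. Lemma 3 shows that, in expectation, at most $5d$ sources of $\Sigma$ reach the exits.

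Fresh samples of the remaining sources lie in the first $u$ groups when traversal $u$ ends. They cannot use a later contact in this period. Traversal $u+i$ ends $i\tau$ slots later, and its nodes are at distance at least $6\tau+(i-1)g>i\tau$ from $V_u$. At the end of the period, these samples therefore lie in the first $f+2q$ groups.

**Step 3: Iteration.** At time $t_0$, all fresh samples are in $V_1$. Let $T=\lfloor K/(10d)\rfloor$, which is at least 2 for large $K_0$. Since $q\le G/(100nd^2)+2$ and $G\ge K$,
$$1+2qT\le G/2 .$$

Apply Step 2 for $T$ periods, each time removing from $\Sigma$ the sources that reached the exits. The expected number removed is at most $5dT\le K/2$. At least $M/3$ nodes lie beyond group $G/2$, and none holds a fresh sample of a remaining source. As in (5),

$$
J_t^\pi\ge\tfrac16(T-1)P=\Omega\Big(\frac{K}{\log K}\,D\Big)\qquad\text{for all }t\ge TP .
$$

The argument uses only the capacity of a contact and the speed of propagation along the path. It therefore also holds for collision-free links. ∎
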